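# One Head at a Time: How an Output Projection Can Restore Muon's Simplicity Bias in Linear Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon is thought to avoid the plateaus of gradient descent by learning everything in parallel. Dragutinović, Zhang and Ranganath prove parallel learning for linear attention whose value weights form a diagonal matrix. We show that this conclusion cannot be extended to the usual layout, in which key, query, value and output matrices are each stacked over heads.

Our example is their in-context regression task, with one-dimensional heads, population gradients, distinct covariance eigenvalues, and task-irrelevant weights set to zero. The other weights start from a vanishing Gaussian draw, with keys and queries sufficiently small relative to values and outputs. How small may depend on the draw. We prove that spectral gradient flow, the small-step limit of Muon with exact orthogonalization, then almost surely learns one head and one principal component at a time. With at least as many heads as the dimension $D$, the limiting trajectory passes through a saddle of every intermediate rank and waits at none.

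For eigenvalues in $[1,2]$ and context length at least $D$, this takes time $\Theta(\sqrt D)$, against $\Theta(1)$ in the diagonal layout. The fastest path with the same operator-norm speed takes time $\Theta(D^{1/4})$.

## 1 Introduction and Background

From small initialization, gradient descent often builds its predictor in stages separated by plateaus. In linear attention with rank-one heads, each stage recruits one head and adds one principal component [2]. Dragutinović, Zhang and Ranganath [1] argue that Muon gives up this simplicity bias in return for speed. Their Theorem 5.1 says that spectral gradient flow learns all heads at once, meets no saddle, and finishes in a time with no explicit dependence on the dimension.

That theorem places the heads' value weights on the diagonal of a matrix, so each head has a singular value of its own. The authors point out that this choice changes the dynamics, and report simulations in which simultaneous learning survives without it. Their model has no separate output projection. We ask whether their conclusion holds for the four stacked matrices to which Muon is usually applied.

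It does not. In the setting of Section 2, we prove the following.

- **Heads are learned in sequence.** From vanishing random initialization with sufficiently small keys and queries, we find the entire limiting trajectory of the predictor. No alignment is assumed. Exactly $D$ of the $H\ge D$ heads are recruited, one after another (Section 3).
- **Saddles cause no delay.** This trajectory visits the intermediate predictors found for gradient descent in [2], and its duration stays bounded as the initialization vanishes (Section 3).
- **Training time must grow with dimension.** We give a tight lower bound for every method whose four matrices move at unit operator-norm speed. On well-conditioned data, the trajectory above is slower than this bound by a factor of order $D^{1/4}$ (Section 4).

The reason is that orthogonalization equalizes singular directions, and different heads need not occupy different singular directions. Heads that read and write the same coordinate compete for one unit of update.

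**Muon and spectral gradient flow.** For a compact SVD $G=U_0SV_0^\top$, write $\operatorname{orth}(G)=U_0V_0^\top$. With exact orthogonalization, Muon [3] moves each weight matrix along $\operatorname{orth}$ of its momentum-averaged negative gradient. This map is discontinuous where the rank changes, so the small-step limit uses the subdifferential of the nuclear norm,
$$\partial\|G\|_*=\{U:\|U\|\le1,\ \langle U,G\rangle=\|G\|_*\}.$$
Here $\|\cdot\|$ is the operator norm. At full rank, the set contains only $\operatorname{orth}(G)$.

A *spectral flow* is a Lipschitz curve whose weight matrices satisfy $\dot\theta_b\in\partial\|G_b\|_*$ almost everywhere, where $G_b=-\nabla_{\theta_b}L$. Such curves need not be unique, and our result holds for all of them. They include every small-step limit of exact Muon with fixed momentum (Appendix E).

## 2 Linear Attention with an Output Projection

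**Task.** As in [1, 2], draw a task vector from $\mathcal N(0,I_D)$ and inputs $x_1,\dots,x_N,x_q$ from $\mathcal N(0,\Lambda)$, all independently. Labels are inner products with the task vector. The matrix $X$ has columns $(x_n,y_n)$ followed by $(x_q,0)$, and the loss is $L=\frac12\mathbb E(y_q-\hat y_q)^2$. We work in the eigenbasis of $\Lambda$.

**Model.** The prediction is the bottom-right entry of
$$X+\frac1N\sum_{i=1}^H W_O^iW_V^iXX^\top W_K^{i\top}W_Q^iX .$$
Heads have dimension one. Stacking them gives $W_K,W_Q,W_V,W_O^\top\in\mathbb R^{H\times(D+1)}$, and each of these four matrices is orthogonalized as a whole. Following [1, 2], task-irrelevant entries start at zero:
$$W_K=[K,0],\qquad W_Q=[Q,0],\qquad W_V=[0,v],\qquad W_O^\top=[0,p],$$
with $K,Q\in\mathbb R^{H\times D}$ and $v,p\in\mathbb R^H$. Muon preserves this form (Appendix E), so we study the flow on the four blocks $\theta=(K,Q,v,p)$.

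Let $k_i,q_i$ be the rows of $K,Q$, written as columns. Put $w_i=v_ip_i$ and $W=\operatorname{diag}(w)$. Then
$$\hat y_q=\Big(\frac1N\sum_n y_nx_n\Big)^{\!\top} Mx_q,\qquad M=K^\top WQ=\sum_i w_ik_iq_i^\top .$$
The expected squared sample covariance is $\Gamma=\operatorname{diag}(\hat\lambda_j)$, where $\hat\lambda_j=\lambda_j^2+\lambda_j(\lambda_j+\operatorname{tr}\Lambda)/N$. Up to an additive constant,
$$L=\tfrac12\langle M-M^*,\Gamma(M-M^*)\Lambda\rangle,\qquad M^*=\operatorname{diag}(a_j),\qquad a_j=\lambda_j/\hat\lambda_j .$$
With $C=\Lambda^2-\Gamma M\Lambda$ and $g_i=k_i^\top Cq_i$, the negative gradients are
$$G_K=WQC^\top,\qquad G_Q=WKC,\qquad G_v=(g_ip_i)_i,\qquad G_p=(g_iv_i)_i. \tag{1}$$

**Assumptions.** We take $H\ge D\ge2$, $N\ge1$ and $\lambda_1>\dots>\lambda_D>0$. The eigenvalue gaps may be arbitrarily small. The initialization is
$$\theta(0)=(\kappa\epsilon K^0,\ \kappa\epsilon Q^0,\ \epsilon v^0,\ \epsilon p^0). \tag{2}$$
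We let $\epsilon\to0$, keeping $\kappa$ below a positive threshold that depends on the problem and on $(K^0,Q^0,v^0,p^0)$, but not on $\epsilon$. For example, $\kappa=\epsilon$ works for almost every Gaussian draw.

## 3 Spectral Flow Learns One Head at a Time

Define $0=T_0<T_1<\dots<T_D$ by
$$T_j(T_j-T_{j-1})=\sqrt{a_j}, \tag{3}$$
and let
$$\sigma_j(t)=\min\{t^2(t-T_{j-1})_+^2,\ a_j\},\qquad M^{(j)}=\operatorname{diag}(a_1,\dots,a_j,0,\dots,0).$$

**Theorem 3.1 (Head-by-head learning, informal).** *Under the assumptions of Section 2, for almost every Gaussian draw and sufficiently small $\kappa$,*
$$M(t)\longrightarrow\operatorname{diag}(\sigma_1(t),\dots,\sigma_D(t))\qquad\text{as }\epsilon\to0 .$$
*In the limit, the head with the $j$-th largest $|v_i^0p_i^0|$ has zero value and output weights until $T_{j-1}$. It learns the $j$-th principal component during $[T_{j-1},T_j]$. At each of $T_1,\dots,T_{D-1}$, the trajectory is at a strict saddle.*

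The formal statement and proof are in Appendix C. Two effects explain the formula.

First, $G_v$ and $G_p$ are vectors, so orthogonalization only normalizes them. The competition between heads is preserved, and the leading head takes almost the whole update.

Second, $G_K$ and $G_Q$ have many singular directions, and orthogonalization amplifies even those belonging to nearly silent heads. These heads grow their keys and queries along the remaining eigenvectors while they wait. The key and query of head $j$ grow from time $0$, and its value and output grow from time $T_{j-1}$. Their product is $t^2(t-T_{j-1})^2$.

The main difficulty is that the waiting heads have vanishing gradients and share an orthogonalization with the learned heads. Small oscillations of the learned heads could take the update away from them. Appendix C.3 rules this out with an estimate on velocities.

## 4 Dimension-Free Training Time Cannot Be Recovered

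As in [1], time is the sum of the step sizes.

**Theorem 4.1 (Training time).** *In the model of Section 2:*

1. *Every path from zero whose four blocks have operator-norm speed at most one satisfies $\|M(t)\|_*\le t^4$. The least time in which such a path can reach $M^*$ is exactly $(\sum_j a_j)^{1/4}$.*
2. *If the output projection is removed, so that $p_i\equiv1$, then $\|M(t)\|_F\le t^3$ and the least time is exactly $(\sum_j a_j^2)^{1/6}$.*
3. *The limiting time in Theorem 3.1 satisfies $\sum_j\sqrt{a_j}\le T_D^2\le2\sum_j\sqrt{a_j}$.*

The proof is in Appendix D. Parts 1 and 2 place no restriction on how directions are chosen, so momentum, minibatches and data curricula cannot improve them.

If all $\lambda_j\in[1,2]$ and $N\ge D$, then $a_j\in[1/5,1]$. This gives the following comparison.

| Layout | Trajectory | Time |
|---|---|---|
| Diagonal values | Aligned spectral flow [1] | $\Theta(1)$ |
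| Stacked values | Fastest unit-speed path | $\Theta(D^{1/6})$ |
| Stacked values and outputs | Fastest unit-speed path | $\Theta(D^{1/4})$ |
| Stacked values and outputs | Spectral flow of Theorem 3.1 | $\Theta(D^{1/2})$ |

## 5 Discussion

Our example marks a boundary of the theorem in [1] without contradicting it. The same optimizer on the same task learns in parallel or in sequence, depending on how the weights are arranged into matrices. The example also separates simplicity bias from slow saddle escape. The limiting predictor gains rank one unit at a time, yet its loss decreases strictly until training is complete.

**Limitations and Future Work.** The proof uses scalar labels, one-dimensional heads, population gradients, exact orthogonalization and exactly zero irrelevant weights. The step size tends to zero before $\epsilon$, and $D$ is fixed in both limits. We give no convergence rate in $\epsilon$, and Theorem 4.1 does not bound iterations when step sizes are unrestricted. We do not know whether Theorem 3.1 holds for almost every draw with $\kappa=1$. In a large transformer, heads can use different residual-stream directions, which may weaken the competition found here.

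## References

[1] S. Dragutinović, Y. Zhang, R. Ranganath. To use or not to use Muon: How simplicity bias in optimizers matters. arXiv:2603.00742, 2026.

[2] Y. Zhang, A. Singh, P. Latham, A. Saxe. Training dynamics of in-context learning in linear attention. ICML, 2025.

[3] K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. 2024.

[4] B. Vasudeva et al. How Muon's spectral design benefits generalization: A study on imbalanced data. 2026.

[5] C. Kang, J. Yun, B. Shin, Y. Cho, C. Yun. Uniform spectral growth and convergence of Muon in LoRA-style matrix factorization. arXiv:2602.06385, 2026.

[6] J. Ma, Y. Huang, Y. Chi, Y. Chen. Preconditioning benefits of spectral orthogonalization in Muon. arXiv:2601.13474, 2026.

[7] M. Rhee, J. Simon, D. Karkada. Muon learns balanced solutions in matrix factorization without slow saddle-to-saddle dynamics. arXiv:2606.30509, 2026.

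[8] X. Li, Q. Di, Y. Cao, Q. Gu. Muon learns facts better: Understanding the role of spectral orthogonalization. arXiv:2610.02798, 2026.

[9] T. Jacobs, R. Burkholz. From parallel to sequential: Small-batch noise restores simplicity bias of Muon. arXiv:2610.16868, 2026.

[10] H. Zhang, W. Zhou, W. Chen, X. Cheng. When and why grouping attention heads accelerates Muon optimization. arXiv:2605.08933, 2026.

[11] R. Murray, B. Swenson, S. Kar. Revisiting normalized gradient descent: Fast evasion of saddle points. IEEE Trans. Automatic Control, 2019.

[12] T. Jacobs, C. Zhou, R. Burkholz. Never saddle for reparameterized steepest descent as mirror flow. arXiv:2603.02064, 2026.

[13] R. Brockett. Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems. Linear Algebra Appl., 1991.

[14] D. Monderer, L. Shapley. Fictitious play property for games with identical interests. J. Economic Theory, 1996.

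[15] M. Aizenman. A sufficient condition for the avoidance of sets by measure preserving flows in $\mathbb R^n$. Duke Math. J., 1978.

[16] R.-C. Li. Relative perturbation bounds for the unitary polar factor. BIT, 1997.

[17] M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.

## A Extended Related Work

The task and the loss calculation come from [1, 2].

**Parallel learning with Muon.** Equal-rate learning is established for aligned linear models in [4], and approximately for a smoothed flow on LoRA factors in [5]. Ma et al. [6] prove convergence rates independent of conditioning. Rhee et al. [7] give a heuristic and empirical account of alignment. Li et al. [8] show that spectral flow reduces the separation between features in single-head attention, working on an invariant manifold.

**Sequential learning and saddles.** The closest result is by Jacobs and Burkholz [9], who recover sequential learning in aligned deep linear models through minibatch noise. Our example needs neither noise nor initial alignment. The effect of grouping heads on optimization is studied in [10]. Fast saddle escape by normalized and steepest descent appears in [11, 12].

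**Proof ideas.** Rhee et al. [7] observe that rank-one spectral flow is a power iteration and that simple two-factor flows are Hamiltonian. Both observations have counterparts below. The sorted equilibria in Appendix C.1 resemble those of Brockett [13], and the Lyapunov function there is the usual one for fictitious play [14]. The volume argument is Aizenman's [15]. Lemma B.2 is a form of Li's perturbation bound [16].

## B Theory on Orthogonalization

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $G_l$ for row $l$ of $G$. Let $E=\binom{I_D}{0}\in\mathbb R^{H\times D}$. Let $\phi$ denote the sum of the nuclear norms of a collection of blocks. Differential statements hold almost everywhere.

Each $U\in\partial\|G\|_*$ equals $\operatorname{orth}(G)$ plus a contraction whose row and column spaces are orthogonal to those of $G$. Hence
$$UG^\top=(GG^\top)^{1/2},\qquad G=U(G^\top G)^{1/2},\qquad U^\top Uy=y\ \text{ for }y\in\operatorname{row}(G). \tag{4}$$

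**Lemma B.1 (Limits of flows).** *Let $f$ be $C^1$. Suppose curves $\theta_n$ on a compact interval have a common starting point, have block speeds at most one, and satisfy $\langle\dot\theta_n,\nabla f(\theta_n)\rangle\ge\phi(\nabla f(\theta_n))-o(1)$ uniformly. Then a subsequence converges uniformly to a solution of $\dot\theta\in\partial\phi(\nabla f(\theta))$.*

*Proof.* Arzelà–Ascoli gives a limit with block speeds at most one. Integrating the hypothesis gives $f(\theta(t))-f(\theta(0))\ge\int_0^t\phi(\nabla f(\theta))$. Since $\langle\dot\theta,\nabla f\rangle\le\phi(\nabla f)$, equality holds almost everywhere. ∎

**Lemma B.2 (Multiplicative perturbations).** *If $G$ has full column rank and $\|X\|,\|Y\|\le1/2$, then*
$$\operatorname{orth}((I+X)G(I+Y))=\operatorname{orth}(G)+O(\|X\|+\|Y\|),$$
*with a constant depending only on the dimensions.*

*Proof.* Along $G(s)=(I+sX)G(I+sY)$ we have $G'=\tilde XG(s)+G(s)\tilde Y$, with $\|\tilde X\|\le2\|X\|$ and $\|\tilde Y\|\le2\|Y\|$. Use singular bases of $G(s)$, with singular values $d_m$. The derivative of the polar factor has entries $(G'_{im}-G'_{mi})/(d_i+d_m)$ in the top square block and $G'_{im}/d_m$ below it. Each is $O(\|\tilde X\|+\|\tilde Y\|)$. Integrate over $s\in[0,1]$. ∎

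**Lemma B.3 (Uniform expansion).** *Let $w_1,\dots,w_D>0$, and let $|w_i|\le Bw_m$ for $m\le D<i$. Let $R=\operatorname{diag}(r)$ with $r_m\in[1/B,B]$. For small $\delta=\|\chi\|_{\max}$,*
$$\operatorname{orth}(W(E+\chi)R)=E+\Omega+O(\delta^2),$$
*where*
$$\Omega_{im}=\frac{w_ir_m\chi_{im}-w_mr_i\chi_{mi}}{w_ir_i+w_mr_m}\quad(i\le D),\qquad \Omega_{im}=\frac{w_i}{w_m}\chi_{im}\quad(i>D).$$
*The constants depend only on $B$ and the dimensions.*

*Proof.* Split the rows after row $D$. Then
$$G:=W(E+\chi)R=\begin{pmatrix}I&0\\W_2\chi_2(I+\chi_1)^{-1}W_1^{-1}&I\end{pmatrix}\binom{W_1R}{0}(I+R^{-1}\chi_1R).$$
By Lemma B.2, $U=\operatorname{orth}(G)=E+\Psi$ with $\Psi=O(\delta)$. The identity $U^\top U=I$ gives $\Psi_{im}+\Psi_{mi}=O(\delta^2)$ for $i,m\le D$. Symmetry of $GU^\top$ gives
$$w_i(r_m\chi_{im}+r_i\Psi_{mi})=w_m(r_i\chi_{mi}+r_m\Psi_{im})+O((w_i+w_m)\delta^2)\qquad(i,m\le D),$$
$$w_ir_m\chi_{im}=w_mr_m\Psi_{im}+O(w_m\delta^2)\qquad(m\le D<i).$$
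Solve for $\Psi$. ∎

The next lemma allows any row lengths and any rank.

**Lemma B.4 (Nearly aligned rows).** *Let $U\in\partial\|G\|_*$ and $\mathcal B\subseteq\{1,\dots,D\}$. For $l\in\mathcal B$, suppose $G_l\ne0$ and that $y_l=G_l/|G_l|$ satisfies $|y_l-e_l|\le\alpha$. Put $E_{\mathcal B}=\sum_{l\in\mathcal B}e_le_l^\top\in\mathbb R^{H\times D}$. With constants depending only on the dimensions:*

*(a) If $|(Uy_l)_m|\le\alpha$ for all $l\in\mathcal B$ and $m\notin\mathcal B$, then $1-U_{ll}=O(\alpha^2)$ for $l\in\mathcal B$.*

*(b) For $l\in\mathcal B$, $\ |G_l|(1-U_{ll})\lesssim\|G\|_*-\langle E_{\mathcal B},G\rangle+|G_l|\alpha^2$.*

*Proof.* By (4), $|Ue_l|\ge\langle Ue_l,Uy_l\rangle=\langle e_l,y_l\rangle\ge1-\alpha^2/2$. Therefore
$$2(1-U_{ll})=|Ue_l-e_l|^2+1-|Ue_l|^2\le|Ue_l-e_l|^2+\alpha^2. \tag{5}$$

(a) We may assume that $\alpha$ is small. Consider
$$X=((Uy_l)_m)_{m,l\in\mathcal B}=(UG^\top)_{\mathcal{BB}}\operatorname{diag}(|G_l|)^{-1}.$$
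It is a positive semidefinite matrix times a positive diagonal one, so its eigenvalues are real and nonnegative. It is thus orthogonally similar to an upper triangular $S$ with nonnegative diagonal. Since $U$ is isometric on the row space, $X^\top X=I+O(\alpha)$, and so $S^\top S=I+O(\alpha)$. Solving row by row gives $S=I+O(\alpha)$. Hence $X=I+O(\alpha)$ and $Ue_l=e_l+O(\alpha)$. Apply (5).

(b) The square root is operator monotone, so $P=(G^\top G)^{1/2}\succeq|G_l|y_ly_l^\top$. Thus
$$|G_l|\,|(U-E_{\mathcal B})y_l|^2\le\operatorname{tr}\big[(U-E_{\mathcal B})P(U-E_{\mathcal B})^\top\big]\le2\big(\|G\|_*-\langle E_{\mathcal B},G\rangle\big).$$
Combine this with $|Ue_l-e_l|\le|(U-E_{\mathcal B})y_l|+2\alpha$ and (5). ∎

## C Theory on Linear Attention

**Theorem C.1 (Head-by-head learning).** *In the model of Section 2, let $H\ge D\ge2$, $\lambda_1>\dots>\lambda_D>0$ and $|v_1^0p_1^0|>\dots>|v_H^0p_H^0|>0$. For Lebesgue-almost every $(K^0,Q^0)$ there is $\kappa_0>0$ with the following property. For any choices of $\kappa=\kappa(\epsilon)\in(0,\kappa_0]$ and of spectral flows starting from (2), as $\epsilon\to0$:*

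1. *$M(t)\to\operatorname{diag}(\sigma_1(t),\dots,\sigma_D(t))$ uniformly on $[0,\infty)$.*
2. *Uniformly on $[0,T_D]$, both $|v_j|$ and $|p_j|$ tend to $\min\{(t-T_{j-1})_+,\,T_j-T_{j-1}\}$ for $j\le D$, and to zero for $j>D$.*
3. *For $j\le D$, both $k_j$ and $q_j$ tend to $te_j$, up to sign, uniformly on $[0,T_j]$.*
4. *For $1\le j<D$, every limit point of $\theta(T_j)$ is a critical point of $L$ with $M=M^{(j)}$ and a direction of negative curvature.*

Changing the signs of two of $k_i,q_i,v_i,p_i$ is a symmetry of the flow. We therefore assume $v_i^0,p_i^0>0$.

We will repeatedly compare two heads. While $v_l,p_l,g_l>0$, equation (1) shows that $v_l$ and $p_l$ increase. It also shows that $x=v_m/v_l$ and $y=p_m/p_l$ obey
$$\dot x=\frac{\dot v_l}{v_l}\Big(\frac{g_m}{g_l}y-x\Big),\qquad \dot y=\frac{\dot p_l}{p_l}\Big(\frac{g_m}{g_l}x-y\Big). \tag{6}$$
In particular, $\rho_{lm}=\max(|x|,|y|)$ is nonincreasing while $|g_m|\le g_l$.

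Call a family of flows *ready for stage $j$* at a positive time $t_0\in[T_{j-1},T_j)$ if the following hold at that time as $\epsilon\to0$:

- **(R1)** $K_{ll},Q_{ll}\to t_0$ for $j\le l\le D$, and $v_j,p_j\to t_0-T_{j-1}$.
- **(R2)** For $j\le l\le D$, we have $v_l,p_l>0$, and $\rho_{lm}\to0$ for all $l<m\le H$.
- **(R3)** $\sum_{i<j}w_ik_iq_i^\top\to M^{(j-1)}$.

Appendices C.1 and C.2 establish readiness for stage 1. Appendix C.3 is the induction step.

### C.1 Keys and Queries Sort the Heads

For small $\kappa$, the keys and queries move before the relative changes in $v$ and $p$ become appreciable. We first study this limit.

**Lemma C.2.** *Fix $w_1>\dots>w_H>0$. From almost every initial point, the system*
$$\dot K\in\partial\|WQ\Lambda^2\|_*,\qquad \dot Q\in\partial\|WK\Lambda^2\|_* \tag{7}$$
*has a unique solution, and $K/t$ and $Q/t$ have a common limit equal to $E$ up to row signs.*

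*Proof.* **Regularity.** Where $K$ and $Q$ have full rank, the field is analytic. It is divergence-free there, because each block's velocity depends only on the other block.

If $H>D$, let $\Sigma$ be the set where either matrix loses rank. It has codimension at least two.

If $H=D$, let $\Sigma$ contain the points where both determinants vanish, and the points where exactly one vanishes together with its time derivative. This closed semialgebraic set also has codimension at least two. Indeed, fix an invertible $Q$ and put $U=\operatorname{orth}(WQ\Lambda^2)$. The second condition says that zero is a multiple eigenvalue of $U^\top K$, which is a codimension-two condition on $K$.

At any other singular point, the singular matrix has rank $D-1$. Its polar factor extends analytically from each side of the determinant hypersurface, and the velocity normal to the hypersurface is continuous and nonzero. Solutions therefore cross uniquely, and the crossing preserves volume.

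In both cases, the flow is unique, injective and volume-preserving until it meets $\Sigma$. Cover $\Sigma$ by countably many compact pieces of submanifolds of codimension at least two. Suppose a trajectory first meets $\Sigma$ in a given piece before time $T$. At one of the preceding times $0,h,2h,\dots$, it lies within $O(h)$ of that piece. The initial points of such trajectories have volume $O(T/h)\cdot O(h^2)$, which tends to zero with $h$. Thus almost every trajectory avoids $\Sigma$ and has full rank outside a discrete set of times. We keep only these trajectories.

**Convergence.** Put $b=\max(\|K(0)\|,\|Q(0)\|)$, $s=\log(t+b)$ and $(\bar K,\bar Q)=(K,Q)/(t+b)$. Both normalized matrices are contractions. The form $F(K,Q)=\langle K,WQ\Lambda^2\rangle$ is symmetric and positive definite, and
$$\frac d{ds}F(\bar K,\bar Q)=\|W\bar Q\Lambda^2\|_*+\|W\bar K\Lambda^2\|_*-2F(\bar K,\bar Q)\ge0 .$$
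The right side is integrable and Lipschitz in $s$, so it tends to zero. At a limit point, both nuclear norms equal $F(\bar K,\bar Q)$. This number is then at least $F(\bar K,\bar K)$ and at least $F(\bar Q,\bar Q)$, which forces $\bar K=\bar Q=:X$.

Now $X\in\partial\|WX\Lambda^2\|_*$, and $X$ has the same rank as $WX\Lambda^2$. Hence $X=\operatorname{orth}(WX\Lambda^2)$. Its row space is $\Lambda^2$-invariant and so is a coordinate subspace. Its nonzero columns are therefore orthonormal.

Moreover, $WX\Lambda^2=XP$ with $P=X^\top WX\Lambda^2$ symmetric. Thus $X^\top WX$ commutes with $\Lambda^2$ and is diagonal. Each nonzero column of $X$ is consequently an eigenvector of $W$, that is, a signed coordinate vector. There are finitely many such $X$. The limit set is connected, so the normalized trajectory converges.

**The limit has full rank.** Suppose its rank is $r<D$. Permute rows and columns so that its nonzero entries lie in the leading $r\times r$ block. Form the Schur complement $\tilde K=K_{22}-K_{21}K_{11}^{-1}K_{12}$, and likewise $\tilde Q$. For $r=0$, these are just $K$ and $Q$. Both are $o(t)$, and both have full column rank at almost every large time.

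Since $K_{21}K_{11}^{-1}$ and $K_{11}^{-1}K_{12}$ tend to zero, we have $\dot{\tilde K}=\dot K_{22}+o(1)$. Block elimination gives
$$WQ\Lambda^2=(I+o(1))\operatorname{diag}(W_1Q_{11}\Lambda_1^2,\ W_2\tilde Q\Lambda_2^2)\,(I+o(1)).$$
Lemma B.2 yields $\dot{\tilde K}=\operatorname{orth}(W_2\tilde Q\Lambda_2^2)+o(1)$, and symmetrically for $\tilde Q$. So $\tilde F=\langle\tilde K,W_2\tilde Q\Lambda_2^2\rangle$ eventually satisfies
$$\dot{\tilde F}\gtrsim\|\tilde K\|+\|\tilde Q\|\gtrsim|\tilde F|^{1/2}.$$
The middle quantity is positive almost everywhere, so $\tilde F$ is strictly increasing and has at most one zero. Integration gives $\tilde F\gtrsim t^2$ for large $t$. This contradicts $\tilde K,\tilde Q=o(t)$.

**The limit is sorted.** Relabel heads and change row signs so that the limit is $E$. If the assignment was not the sorted one, the relabeled weights satisfy $w_i<w_m$ for some $i<m$ with $i\le D$.

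In time $\log t$, the pair $(K/t,Q/t)$ follows an autonomous system that is smooth near $(E,E)$. Perturb both matrices by $e_ie_m^\top-e_me_i^\top$ if $m\le D$, and by $e_me_i^\top$ if $m>D$. By Lemma B.3, this is an eigenvector of the linearization. The respective eigenvalues are
$$\frac{(w_m-w_i)(\lambda_i^2-\lambda_m^2)}{w_i\lambda_i^2+w_m\lambda_m^2}>0\qquad\text{and}\qquad\frac{w_m}{w_i}-1>0 .$$
We use the center-stable manifold theorem [17, Theorem III.7]: if the linearization at an equilibrium has an eigenvalue with positive real part, then all forward orbits that stay sufficiently close lie in a $C^1$ submanifold of positive codimension. A trajectory with an unsorted limit lies in this null set at some integer time $t$. Volume preservation shows that its initial point lies in a null set. ∎

### C.2 The Order Persists

**Lemma C.3.** *For almost every $(K^0,Q^0)$ there are $\kappa_0>0$ and $t_*\in(0,T_1)$ such that, after fixed sign changes, every family of flows with $\kappa\le\kappa_0$ is ready for stage 1 at each fixed $t\in(0,t_*]$.*

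*Proof.* Take $(K^0,Q^0)$ as in Lemma C.2 for $W^0=\operatorname{diag}(v_i^0p_i^0)$, and change signs so that the limit is $E$. Let $\epsilon\le1$ and
$$\delta(t)=\max(\|K/t-E\|_{\max},\ \|Q/t-E\|_{\max}).$$
Until the last step, constants depend only on $\Lambda,N,v^0,p^0$.

By the speed bound, there is $\beta>0$ such that for $t\le\beta\epsilon$ we have $v_i,p_i\asymp\epsilon$ and $w_{i+1}\le(1-c)w_i$. Fix small $\delta_0$ and $t_*$. Suppose $\delta(t_1)<\delta_0$ at some $t_1\in(0,\beta\epsilon]$. Work from $t_1$ until $t=t_*$ or $\delta=\delta_0$.

**Values and outputs.** On this interval $M=t^2(E^\top WE+O(\delta))$. Hence the diagonal part $R$ of $C$ is $\Lambda^2+O(t^2)$, and $C-R=O(t^2\delta)$. Setting $\lambda_i=0$ for $i>D$, we get $g_i=t^2(\lambda_i^2+O(\delta+t^2))$. For $l\le D$ and $m>l$, it follows that
$$g_l\asymp t^2,\qquad |g_m|\le(1-c)g_l .$$
By (6), all $\rho_{lm}$ are bounded. Thus $|G_v|\asymp t^2p_1$ and $|G_p|\asymp t^2v_1$. This gives $\dot v_1,\dot p_1\asymp1$ and $v_1,p_1\asymp\epsilon+t$.

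Next, $(v_l^2)'=2g_lw_l/|G_v|$ and $(p_l^2)'=2g_lw_l/|G_p|$ are comparable, so $v_l\asymp p_l$. Both $\dot v_l/v_l$ and $\dot p_l/p_l$ are therefore of order $1/(\epsilon+t)$. Using (6) again,
$$\rho_{lm}(t)\lesssim(1+t/\epsilon)^{-c}. \tag{8}$$

**Keys and queries.** Lemmas B.2 and B.3 bound $\|\dot K-E\|_{\max}$ and $\|\dot Q-E\|_{\max}$ by $(\nu+O(\delta+t^2))\delta$. Here $\nu$ is the largest of the numbers
$$1-\frac{(w_l-w_m)(r_l-r_m)}{w_lr_l+w_mr_m}\quad(l<m\le D),\qquad\frac{|w_m|}{w_l}\quad(l\le D<m).$$
Since $t(K/t-E)'=(\dot K-E)-(K/t-E)$, we obtain
$$t\dot\delta\le(\nu-1+O(\delta+t^2))\,\delta .$$
The factor $\nu$ is bounded. By the choice of $\beta$ and by (8), it is at most $1-c$ outside a window $[\beta\epsilon,\beta'\epsilon]$, whose length in $\log t$ is bounded. After decreasing $\delta_0$ and $t_*$, integration gives
$$\delta(t)\le B\,\delta(t_1)(t_1/t)^c \tag{9}$$
for a constant $B\ge1$.

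If $\delta(t_1)\le\delta_1:=\delta_0/(2B)$, the estimates therefore hold up to $t_*$. By (8) and (9), $\delta$ and all $\rho_{lm}$ tend to zero at each fixed positive time. Then $\dot v_1,\dot p_1\to1$, and dominated convergence gives $v_1,p_1\to t$. This is readiness for stage 1.

**Reaching $\delta_1$.** Choose $\tau$ at which the solution of (7), divided by $\tau$, is within $\delta_1/2$ of $(E,E)$ entrywise. For $t\le\kappa\epsilon\tau$ we have $W/\epsilon^2=W^0+O(\kappa)$ and $C=\Lambda^2+O(\kappa^2)$. Apply Lemma B.1 with $f=F$, and use uniqueness. As $\kappa\to0$, the curve $s\mapsto(K,Q)(\kappa\epsilon s)/(\kappa\epsilon)$ converges on $[0,\tau]$ to the solution of (7), uniformly over $\epsilon\le1$ and the choice of flow. For a sufficiently small $\kappa_0\le\beta/\tau$, we may take $t_1=\kappa\epsilon\tau$. ∎

### C.3 Learned Heads Do Not Disturb the Others

**Lemma C.4.** *Suppose a family is ready for stage $j$ at $t_0$. Then, uniformly on $[t_0,T_j]$:*

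- *$k_l,q_l\to te_l$ for $j\le l\le D$, and $\sum_{i<j}w_ik_iq_i^\top\to M^{(j-1)}$;*
- *$v_j,p_j\to t-T_{j-1}$, and all other entries of $v$ and $p$ change by $o(1)$.*

*If $j<D$, the family is ready for stage $j+1$ at $T_j$.*

*Proof.* Fix $t_1\in(t_0,T_j)$ and work first on $[t_0,t_1]$. Constants may depend on $t_0,t_1$ and the problem, but not on $\epsilon$. All weights and velocities are bounded.

Let $\mathcal A=\{1,\dots,j-1\}$ and $\mathcal B=\{j,\dots,D\}$. Double subscripts denote submatrices. Write
$$M_i=w_ik_iq_i^\top,\qquad M_{<}=\sum_{i\in\mathcal A}M_i,\qquad Z=\dot M_{<},\qquad z=\|Z\|_F .$$
The predicted residual is $R=\operatorname{diag}(0,\dots,0,r_j,\dots,r_D)$, where $r_l=\lambda_l^2(1-\sigma_l(t)/a_l)$. For $l\in\mathcal B$ we have $c\le r_l\le\lambda_l^2$.

**Measures of error.** Let $u=(E_{\mathcal B},E_{\mathcal B},e_j,e_j)$ and $G=-\nabla L$. Choose $\epsilon'\to0$ bounding the block norms at time zero and the errors in (R1). Define
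$$\Phi=\phi(G)-\langle u,G\rangle,\qquad \rho=\max_{l\in\mathcal B,\ m>l}\rho_{lm},$$
$$\Delta=\epsilon'+\sum_{l\in\mathcal B}\big(2(t+\epsilon')-K_{ll}-Q_{ll}\big)+\int_{t_0}^t(2-\dot v_j-\dot p_j),$$
with an empty maximum equal to zero. Every summand of $\Delta$ is nonnegative, as is each block's contribution to $\Phi$. In this proof, put $\delta^2=\Phi+\Delta+\rho$.

Since $\|K\|,\|Q\|\le t+\epsilon'$, for $l\in\mathcal B$ the other entries of row $l$ and column $l$ of these matrices are $O(\sqrt\Delta)$.

At $t_0$, readiness gives $\Delta,\rho\to0$ and $C\to R$. By (1), $G_K$ and $G_Q$ tend to nonnegative multiples of $e_je_j^\top$, and $G_v$ and $G_p$ tend to nonnegative multiples of $e_j$. Hence $\delta(t_0)\to0$.

We work as long as $v_l,p_l>0$ for $l\in\mathcal B$, and $\delta+\|M_<-M^{(j-1)}\|$ stays below a sufficiently small constant.

**Step 1: Positions.** The definitions give
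$$K_{ll},Q_{ll}=t+O(\delta^2)\ \ (l\in\mathcal B),\qquad v_j,p_j=t-T_{j-1}+O(\delta^2),\qquad v_m,p_m=O(\delta^2)\ \ (m>j).$$
With the off-diagonal bounds above, this shows that $C=R+O(\delta)$ outside the $\mathcal{AA}$ block.

The product $(M_<)_{\mathcal{AA}}=K_{\mathcal{AA}}^\top W_{\mathcal{AA}}Q_{\mathcal{AA}}$ is close to $M^*_{\mathcal{AA}}$. Its factors are bounded, so each has a bounded inverse. Deleting off-diagonal blocks does not increase the nuclear norm, so
$$\Phi\ge\|(G_K)_{\mathcal{AA}}\|_*,\qquad (G_K)_{\mathcal{AA}}=W_{\mathcal{AA}}Q_{\mathcal{AA}}C_{\mathcal{AA}}^\top+O(\delta^2).$$
It follows that
$$C_{\mathcal{AA}}=O(\delta^2),\qquad C=R+O(\delta),\qquad M_<=M^{(j-1)}+O(\delta). \tag{10}$$
In particular, $g_l=t^2r_l+O(\delta)>0$ for $l\in\mathcal B$, and $g_m=O(\delta)$ for $m>D$. Thus $v_l$ and $p_l$ stay positive.

For $l>j$, equation (6) shows that $\rho_{lm}$ does not increase. The same holds for $l=j$ while $t-T_{j-1}$ is below a small constant. After that $v_j,p_j\gtrsim1$, so the coefficients in (6) are bounded. Therefore
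$$\dot\rho\le O(\rho). \tag{11}$$

**Step 2: Key and query velocities.** Differentiating $M_<$ gives
$$Z_{\mathcal{BA}}=\dot K_{\mathcal{AB}}^\top W_{\mathcal{AA}}Q_{\mathcal{AA}}+O(\delta),\qquad Z_{\mathcal{AB}}=K_{\mathcal{AA}}^\top W_{\mathcal{AA}}\dot Q_{\mathcal{AB}}+O(\delta). \tag{12}$$
The bounded inverses, followed by differentiation of the $\mathcal{BB}$ block, give
$$\dot K_{\mathcal{AB}},\dot Q_{\mathcal{AB}}=O(z+\delta),\qquad Z_{\mathcal{BB}}=O(\delta(z+\delta)). \tag{13}$$

We apply Lemma B.4 to $G_K$ and $U=\dot K$. For $l\in\mathcal B$, row $l$ of $G_K$ is $w_l(tr_le_l+O(\delta))$, so $y_l=e_l+O(\delta)$. For $m\in\mathcal A$, (13) gives $(Uy_l)_m=O(z+\delta)$. For $m>D$, symmetry of $UG_K^\top$ gives
$$|(Uy_l)_m|\le|(G_K)_m|/|(G_K)_l|\lesssim|w_m|/w_l\le\rho^2 .$$
The same bounds hold for $Q$. Part (a) with $\alpha=O(z+\delta)$, and part (b) with $\alpha=O(\delta)$, now yield
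$$2-\dot K_{ll}-\dot Q_{ll}=O(z^2+\delta^2)\ \ (l\in\mathcal B),\qquad w_j(2-\dot K_{jj}-\dot Q_{jj})=O(\delta^2). \tag{14}$$

**Step 3: Value and output velocities.** We have $|G_v|\ge g_jp_j\gtrsim p_j>0$ and $\Phi\ge|G_v|(1-\dot v_j)$, and symmetrically for $p$. Hence
$$\dot v_m,\dot p_m=O(\delta^2)\ \ (m>j),\qquad p_j(1-\dot v_j)+v_j(1-\dot p_j)=O(\delta^2). \tag{15}$$

We must also control the learned heads when $v_j$ and $p_j$ are tiny. Put $\gamma=\sum_{i\in\mathcal A}(|Cq_i|+|C^\top k_i|)$. By (1),
$$\langle C,Z\rangle=\sum_{i\in\mathcal A}\Big[(\dot KG_K^\top)_{ii}+(\dot QG_Q^\top)_{ii}+\dot v_i(G_v)_i+\dot p_i(G_p)_i\Big].$$
All terms are nonnegative, and (4) gives $(\dot KG_K^\top)_{ii}\ge|(G_K)_i|^2/\|G_K\|$, and likewise for $Q$. Also $\|G_K\|,\|G_Q\|\lesssim\gamma+w_j$, and $|w_i|\asymp1$ on $\mathcal A$. Thus
$$\langle C,Z\rangle\gtrsim\gamma^2/(\gamma+w_j).$$

Let $\Pi_K$ and $\Pi_Q$ be the orthogonal projections onto the spans of the learned keys and queries. Then $Z=\Pi_KZ+(I-\Pi_K)Z\Pi_Q$. The bounded inverses in Step 1 give $\|\Pi_KC\|+\|C\Pi_Q\|\lesssim\gamma$, so $\langle C,Z\rangle\lesssim\gamma z$.

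Comparing the two bounds gives $\gamma/(\gamma+w_j)\lesssim z$. Since $w_j\lesssim p_j$, for $i\in\mathcal A$ we obtain
$$|\dot v_i|\lesssim\min(1,\gamma/p_j)\lesssim\min(1,\gamma/w_j)\lesssim z .$$
The same holds for $\dot p_i$. As $|\dot v|=1$ and $\dot v_j>0$, we have $1-\dot v_j\le\sum_{i\ne j}\dot v_i^2$, and similarly for $p$. Together with (14) and (15), this proves
$$\dot\Delta=O(z^2+\delta^2). \tag{16}$$

**Step 4: Motion of the learned heads decreases $\Phi$.** We show that
$$\dot\Phi\le-cz^2+O(\delta^2). \tag{17}$$
The function $s\mapsto\phi(G(s))-\langle\dot\theta(t),G(s)\rangle$ is nonnegative and vanishes at $s=t$. Its derivative there is zero for almost every $t$. With $\xi=\dot\theta-u$, this gives
$$\dot\Phi=\langle\xi,\dot G\rangle=-\langle \mathrm dM[\xi],\Gamma\dot M\Lambda\rangle+\langle C,\mathrm d^2M[\xi,\dot\theta]\rangle. \tag{18}$$
Heads $m>j$ contribute $O(\delta^2)$, because $v_m,p_m,\dot v_m,\dot p_m=O(\delta^2)$. On the learned heads, $\xi=\dot\theta$.

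On head $j$, write $\xi_k=\dot k_j-e_j$, $\xi_q=\dot q_j-e_j$, $\xi_v=\dot v_j-1$ and $\xi_p=\dot p_j-1$. The four numbers $\xi_v,\xi_p,e_j^\top\xi_k,e_j^\top\xi_q$ are nonpositive. Since $|\xi_k|^2\le2(1-\dot K_{jj})$, (14) and (15) give
$$|\xi_k|=O(z+\delta),\qquad w_j\big(|\xi_k|^2+|e_j^\top\xi_k|\big)=O(\delta^2),\qquad \xi_vp_j+\xi_pv_j=O(\delta^2), \tag{19}$$
and likewise for $\xi_q$. We treat the remaining parts of (18) in turn.

*The first term.* By (19), the matrix
$$\mathrm dM_j[\xi]=(\xi_vp_j+\xi_pv_j)k_jq_j^\top+w_j(\xi_kq_j^\top+k_j\xi_q^\top)$$
is $O(\delta)$, and its $(j,j)$ entry is $O(\delta^2)$. Also, $\dot M_j$ is a bounded multiple of $e_je_j^\top$ plus $O(\delta)$. Using the bound on $Z_{jj}$ in (13), the first term of (18) equals
$$-\langle Z,\Gamma Z\Lambda\rangle+O(\delta(z+\delta)). \tag{20}$$

*The second term, head $j$.* Its contribution is
$$\begin{aligned}&(\xi_v\dot p_j+\xi_p\dot v_j)g_j+(\xi_vp_j+\xi_pv_j)(\dot k_j^\top Cq_j+k_j^\top C\dot q_j)\\&\quad+\dot w_j(\xi_k^\top Cq_j+k_j^\top C\xi_q)+w_j(\xi_k^\top Ce_j+e_j^\top C\xi_q)+2w_j\xi_k^\top C\xi_q .\end{aligned}$$
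The first summand is nonpositive. The second and fifth are $O(\delta^2)$ by (19). In the third and fourth, $w_j,\dot w_j\ge0$, and each of $Cq_j$, $C^\top k_j$, $Ce_j$, $C^\top e_j$ is a positive multiple of $e_j$ plus $O(\delta)$. Their leading parts are therefore nonpositive. The whole contribution is at most $O(\delta(z+\delta))$.

*The second term, learned heads.* Their contribution is
$$2\sum_{i\in\mathcal A}\Big[\dot v_i\dot p_ig_i+\dot w_i(\dot k_i^\top Cq_i+k_i^\top C\dot q_i)+w_i\dot k_i^\top C\dot q_i\Big].$$
By (10), the $\mathcal A$ coordinates of $Cq_i$ and $C^\top k_i$ are $O(\delta^2)$, and their $\mathcal B$ coordinates are $O(\delta)$. Using (10) and (13), the sum becomes
$$2\operatorname{tr}\big(R_{\mathcal{BB}}\dot K_{\mathcal{AB}}^\top W_{\mathcal{AA}}\dot Q_{\mathcal{AB}}\big)+O(\delta(z+\delta)).$$
Now use the identity
$$\dot K_{\mathcal{AB}}^\top W_{\mathcal{AA}}\dot Q_{\mathcal{AB}}=\big(\dot K_{\mathcal{AB}}^\top W_{\mathcal{AA}}Q_{\mathcal{AA}}\big)\big[(M_<)_{\mathcal{AA}}\big]^{-1}\big(K_{\mathcal{AA}}^\top W_{\mathcal{AA}}\dot Q_{\mathcal{AB}}\big).$$
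By (10), (12) and $z=O(1)$, the contribution equals
$$2\sum_{i\in\mathcal A,\ l\in\mathcal B}\frac{r_l}{a_i}Z_{li}Z_{il}+O(\delta(z+\delta)). \tag{21}$$

To compare (20) and (21), consider for $i<j\le l$ the quadratic form
$$\hat\lambda_l\lambda_iZ_{li}^2+\hat\lambda_i\lambda_lZ_{il}^2-2(r_l/a_i)Z_{li}Z_{il}.$$
Since $0<r_l\le\lambda_l^2$, it is uniformly positive definite if $\lambda_l^3/\hat\lambda_l<\lambda_i^3/\hat\lambda_i$. This inequality holds because
$$x\longmapsto\frac{x^2}{(1+1/N)x+\operatorname{tr}\Lambda/N}$$
is strictly increasing for $x>0$. Hence $\dot\Phi\le-cz^2+O(\delta z+\delta^2)$, and Young's inequality gives (17).

**Step 5: Closing the estimates.** By (11), (16) and (17), for a large constant $B$,
$$\frac d{dt}(B\Phi+\Delta+\rho)\le O(B\Phi+\Delta+\rho).$$
Grönwall's inequality gives $\delta(t)\lesssim\delta(t_0)\to0$. By (10), our working conditions cannot fail before $t_1$ when $\epsilon$ is small.

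Step 1 gives the claimed limits on $[t_0,t_1]$. For the remaining entries of $v$, use $\int_{t_0}^t\sum_{i\ne j}\dot v_i^2\le2\Delta$, and similarly for $p$. The weights are uniformly Lipschitz and $t_1<T_j$ was arbitrary, so convergence is uniform on $[t_0,T_j]$.

On this closed interval, $g_l\to t^2\lambda_l^2$ for $j<l\le D$, and $g_m\to0$ for $m>D$. Equation (6) therefore preserves (R2) for $l>j$ all the way to $T_j$. Finally, (3) gives $M_j(T_j)\to a_je_je_j^\top$. This proves readiness for stage $j+1$. ∎

### C.4 Proof of Theorem C.1

Lemma C.3 gives the stated limits at each time in $(0,t_*]$. The speed bound makes them uniform on $[0,t_*]$. Applying Lemma C.4 for $j=1,\dots,D$ proves parts 2 and 3, and part 1 up to $T_D$. Since $\dot L=-\phi(G)\le0$ and the excess loss is comparable to $\|M-M^*\|_F^2$, part 1 extends to all later times.

Consider a limit point of $\theta(T_j)$ with $j<D$. There $C=\operatorname{diag}(0,\dots,0,\lambda_{j+1}^2,\dots,\lambda_D^2)$. For $l>j$, column $l$ of both $K$ and $Q$ equals $T_je_l$, because the diagonal entry is $T_j$ and the operator norm is at most $T_j$. Thus $Cq_i=C^\top k_i=0$ for $i\le j$, while $v_i=p_i=0$ for $i>j$. All gradients in (1) vanish. Setting $v_{j+1}=p_{j+1}=x$ changes the loss by $-T_j^2\lambda_{j+1}^2x^2+O(x^4)$. This proves part 4. ∎

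## D Theory on Training Time

*Proof of Theorem 4.1.* Every moving block has norm at most $t$. Therefore
$$\|M\|_*\le\|K\|\,\|Q\|\sum_i|v_ip_i|\le\|K\|\,\|Q\|\,|v|\,|p|\le t^4 .$$
Take $K=Q=tE$ and $v_j=p_j=t(a_j/\sum_i a_i)^{1/2}$ for $j\le D$, with the other heads zero. This unit-speed path reaches $M^*$ at time $(\sum_i a_i)^{1/4}$.

Without the output projection, $\|M\|_F\le\|K\|\,\|Q\|\,|v|\le t^3$. The path $K=Q=tE$, $v_j=ta_j/(\sum_i a_i^2)^{1/2}$ attains the resulting bound.

Finally, (3) gives $T_j^2-T_{j-1}^2=(1+T_{j-1}/T_j)\sqrt{a_j}$, which lies between $\sqrt{a_j}$ and $2\sqrt{a_j}$. Sum over $j$. ∎

## E Questions and Answers

- **Does momentum change the result?** Not in the small-step limit. Fix momentum $\mu\in[0,1)$ and step size $\eta$. On bounded time intervals, the buffer $\sum_{k\le n}\mu^kG(\theta_{n-k})$, divided by $\sum_{k\le n}\mu^k$, equals $G(\theta_n)+O(\eta)$. The interpolated iterates thus satisfy Lemma B.1 with $f=-L$. This proves that spectral flows exist. It also shows that Theorem C.1 holds for exact Muon on bounded time intervals when $\eta\to0$ before $\epsilon\to0$.

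- **Why do the irrelevant weights stay zero?** Let $J=\operatorname{diag}(I_D,-1)$. The data distribution is invariant under negating all labels. Hence the loss is invariant under
$$(W_K,W_Q,W_V,W_O)\mapsto(W_KJ,\ W_QJ,\ -W_VJ,\ -JW_O).$$
The fixed subspace of this orthogonal map is the one in Section 2, so gradients at its points lie in it. Momentum and $\operatorname{orth}$ preserve zero rows and columns.

- **Is the extra depth enough to explain sequential learning?** No. Store both $v$ and $p$ as diagonal matrices, and use aligned initialization with $H=D$ and all four factors equal to $\epsilon$. The calculation in [1] then applies with one more factor. Each factor of head $j$ follows $\min(t+\epsilon,a_j^{1/4})$, and all components grow together.

- **Can all four matrices start at the same scale?** Yes, if their learning rates differ. Fix $\kappa\le\kappa_0$, and use speed $\kappa^{-1/2}$ for $K,Q$ and speed $\kappa^{1/2}$ for $v,p$. Dividing each block by its speed leaves $M$ unchanged and gives a unit-speed flow with initialization of the form (2). The limiting predictor is again the one in Theorem C.1.
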